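\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Con}{\mathbf{C}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\mathrm{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Deciding disunification in the description logic \flbot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that disunification is decidable in \flbot, the description logic with conjunction, value restrictions, top and bottom. That is, over a given finite signature and without a TBox, one can decide whether a Boolean combination of subsumptions between concepts with variables has a solution. Earlier algorithms covered either positive constraints only, or the logic without bottom. The main step is a computable bound on the shortest words whose factors can be labelled consistently by the states of a given automaton. We also obtain decidability of admissible rules in \flbot{} and of the existential theory of non-structural subtyping with one constructor. The proof gives no elementary bound on the running time.
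\end{abstract}

\section{Introduction}

Description Logics (DLs) are languages for defining the concepts of an ontology. Baader and Narendran \cite{BN} introduced unification as a way of finding concepts that have been defined twice in different terms. They solved it for \flo, which has conjunction, value restrictions and $\top$. The logic \flbot{} adds the inconsistent concept $\bot$. Its unification problem resisted their method \cite{BK}, and only recently did Morawska and Marzec \cite{MM} give an exponential-time algorithm.

A unifier proposes definitions for some concept names, and in the presence of $\bot$ the proposal is often useless. Take the concepts
\[
\mathtt{Heirloom}\sqcap\forall\mathtt{owner}.\mathtt{Adult},\qquad
\mathtt{Antique}\sqcap\forall\mathtt{part}.\mathtt{Original},
\]
with variables $\mathtt{Heirloom}$ and $\mathtt{Antique}$. Defining both variables as $\bot$ unifies them. The same trick unifies any two concepts that each have a variable as a conjunct. A user will want to require that the new definitions are consistent, or that neither subsumes the other. Unification with such negative constraints is called \emph{disunification}.

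Disunification in \flo{} is ExpTime-complete \cite{BO}. For $\mathcal{EL}$, two special cases were shown NP-complete in \cite{BBM}. Neither result applies to \flbot. One also cannot test the negative constraints on a finite complete set of unifiers, because \flbot{} has nullary unification type \cite{MK}. In this paper we show that disunification in \flbot{} is decidable, with variables allowed on both sides of every constraint. The signature is finite and there is no TBox.

The difficulty is that a negative constraint makes a role string interact with its own factors. A similar effect underlies non-structural subtype entailment, Problem~16 of the TLCA list \cite{TLCA,HR}, which Niehren and Priesnitz characterized by cap expressions \cite{NP}. Decidability of that problem for one constructor has recently been announced in a manuscript that we know only through its citation in \cite{Cap}. Entailment has one negative constraint and no conjunction of types. Conjunction introduces choices, and all occurrences of any factor must agree on them. Our main tool, Theorem~\ref{thm:bound}, handles such choices and any number of negative constraints. It also decides the whole existential theory of subtyping with one constructor. The first-order theory is undecidable for a binary constructor \cite{Su}.

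Sections~\ref{sec:logic} and~\ref{sec:problem} define the logic and the problem. The algorithm is developed in Sections~\ref{sec:overview} (overview), \ref{sec:norm} (normalization), \ref{sec:cert} (the bound) and \ref{sec:alg} (the search). Sections~\ref{sec:term}--\ref{sec:compl} prove it correct. Section~\ref{sec:cons} draws two consequences, and Section~\ref{sec:concl} concludes. We do not use the algorithm of \cite{MM} or any result on subtyping.

\section{The description logic \flbot}\label{sec:logic}

Let $\Con$ be a finite set of concept names, called \emph{constants}, and $\R$ a finite non-empty set of role names. Concepts are given by
\[
C::=A\mid \top\mid\bot\mid C\sqcap C\mid\forall r.C\qquad(A\in\Con,\ r\in\R).
\]
An interpretation assigns subsets of a non-empty domain to constants and binary relations to roles. It reads $\top,\bot,\sqcap$ as the domain, the empty set and intersection, and $\forall r.C$ as the set of elements whose $r$-successors all lie in $C$. We write $C\sqsubseteq D$ if $C$ is included in $D$ in every interpretation, and $C\equiv D$ if this holds both ways.

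Following \cite{BN}, we write role strings backwards. For $x=r_1\cdots r_m\in\R^*$ and $\kappa\in\Con\cup\{\bot\}$, the \emph{particle} $\pt{x}{\kappa}$ is $\forall r_m\ldots\forall r_1.\kappa$. Thus $\pt{xr}{\kappa}=\forall r.\pt{x}{\kappa}$. Value restrictions distribute over conjunction, so every concept is equivalent to a conjunction of particles, which we regard as a finite set. Prefixes, suffixes and factors of a word include the word itself and the empty word $\varepsilon$.

\begin{lemma}[cf.\ {\cite[Lemma 1]{MM}}]\label{lem:sub}
For a finite set $C$ of particles, $C\sqsubseteq\pt{x}{\kappa}$ iff $\pt{x}{\kappa}\in C$ or $\pt{s}{\bot}\in C$ for some suffix $s$ of $x$.
\end{lemma}

\begin{proof}
The condition is clearly sufficient. For necessity, take a single path labelled by the reverse of $x$. Make all constants true everywhere, except that $\kappa$ is false at the last element. The first element violates exactly the listed particles.
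\end{proof}

In particular, a particle subsumes $C\sqcap D$ iff it subsumes $C$ or $D$. Also, $C\not\sqsubseteq D$ iff some particle subsumes $D$ but not $C$. We call such a particle a \emph{witness}.

\section{Disunification problem}\label{sec:problem}

Concepts may now also contain variables from a finite set $\Var$. A \emph{ground substitution} maps each variable to a concept over $\Con$ and $\R$.

\medskip\noindent
\textbf{Input:} $\Con$, $\R$ and a Boolean combination $\Gamma$ of subsumptions $C\sqsubseteq^? D$.\\
\textbf{Output:} ``Yes'' if some ground substitution, called a \emph{solution}, makes $\Gamma$ true, and ``No'' otherwise.

\begin{theorem}\label{thm:main}
The disunification problem for \flbot{} is decidable.
\end{theorem}

\begin{example}
Consider $X\not\sqsubseteq^?\forall r.X$ with $\Con=\emptyset$. The substitution $X\mapsto\pt{x}{\bot}$ is a solution iff $x$ is not a suffix of $xr$. So even this constraint is about how a word overlaps with itself. It has no solution if $\R=\{r\}$, and it has the solution $\forall s.\bot$ if there is a second role $s$.
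\end{example}

\section{Overview of the algorithm}\label{sec:overview}

The algorithm has three steps.
\begin{enumerate}
\item It flattens the problem. A solution of the positive constraints then becomes a labelling of $\R^*$ by \emph{types}.
\item It chooses a \emph{frame}. This is a set of types within which every finite partial labelling can be completed to finite concepts.
\item It searches for a \emph{certificate}. This consists of one witness for each negative constraint, together with a labelling of all factors of the witnesses by types of the frame.
\end{enumerate}
Most of the work lies in bounding the last search.

\section{Normalization}\label{sec:norm}

We put $\Gamma$ into disjunctive normal form and treat each disjunct separately. We replace each positive constraint $C\sqsubseteq^? D$ by $C\equiv^? C\sqcap D$ and name all subconcepts by variables. The result is a \emph{normalized goal}: a set of equations of the forms
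\[
X\equiv^?\top,\quad X\equiv^?\bot,\quad X\equiv^? A,\quad X\equiv^? Y\sqcap Z,\quad X\equiv^?\forall r.Y,
\]
and constraints $X_i\not\sqsubseteq^? Y_i$ for $1\le i\le k$. By adding $\top\not\sqsubseteq^?\bot$ beforehand, we may assume $k\ge1$.

\begin{definition}[types]
In the following conditions, $\kappa$ ranges over $\Con\cup\{\bot\}$ and the equations range over the goal. A \emph{type} is a set $t$ of pairs $(X,\kappa)$ such that
\begin{itemize}
\item $(X,\bot)\in t$ implies $(X,\kappa)\in t$;
\item $(X,\kappa)\notin t$ for $X\equiv^?\top$, and $(X,\kappa)\in t$ for $X\equiv^?\bot$;
\item for $X\equiv^? Y\sqcap Z$: $(X,\kappa)\in t$ iff $(Y,\kappa)\in t$ or $(Z,\kappa)\in t$.
\end{itemize}
A type $t$ is \emph{initial} if
\begin{itemize}
\item for $X\equiv^? A$: $(X,\kappa)\in t$ iff $\kappa=A$;
\item for $X\equiv^?\forall r.Y$: $(X,\kappa)\notin t$.
\end{itemize}
There is a \emph{transition} $t\to_r t'$ between two types if
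\begin{itemize}
\item for $X\equiv^? A$: $(X,\kappa)\notin t'$;
\item for $X\equiv^?\forall r'.Y$: $(X,\kappa)\in t'$ iff $r=r'$ and $(Y,\kappa)\in t$.
\end{itemize}
\end{definition}

Put $t^\bot=\{(X,\kappa)\mid (X,\bot)\in t\}\subseteq t$. This operation is idempotent and commutes with unions. Types, and each relation $\to_r$, are closed under non-empty unions and under $(\cdot)^\bot$.

Given any labelled transition relation, a \emph{run} on a set $K$ of words is a map $\rho$ with $\rho(x)\to_c\rho(xc)$ whenever $c$ is a letter and $x,xc\in K$. For a ground substitution $\gamma$, let
$\tau_\gamma(x)=\{(X,\kappa)\mid\gamma(X)\sqsubseteq\pt{x}{\kappa}\}$.

\begin{lemma}\label{lem:norm}
A map $\tau$ equals $\tau_\gamma$ for a solution $\gamma$ of the equations iff it is a run of types on $\R^*$, $\tau(\varepsilon)$ is initial, and
\begin{enumerate}
\item[(N1)] $\tau(s)^\bot\subseteq\tau(x)$ whenever $s$ is a suffix of $x$;
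\item[(N2)] for some $d$, we have $\tau(xy)=\tau(y)^\bot$ for all $x,y$ with $|y|\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two concepts are equivalent iff the same particles subsume them. So, by Lemma~\ref{lem:sub}, $\gamma$ solves the equations iff $\tau_\gamma$ is a run of types that starts in an initial type. The same lemma gives (N1), and it gives (N2) for any $d$ above the role depth of $\gamma$.

Conversely, given $\tau$, put $\gamma(X)=\{\pt{x}{\kappa}\mid |x|\le d,\ (X,\kappa)\in\tau(x)\}$. Then $\tau_\gamma(x)\subseteq\tau(x)$ by (N1). The other inclusion is immediate for $|x|\le d$. For longer $x$ it follows from (N2), applied to the suffix of length $d$.
\end{proof}

\section{Certificates}\label{sec:cert}

This section is about words only. An \emph{automaton} has a finite set $Q$ of states, two distinguished states $q_0,q_f$, and a relation $\to_c$ on $Q$ for each letter $c$. The letters are the elements of a finite set $\Sigma$ and $k\ge1$ further \emph{markers} $\#_1,\dots,\#_k$.

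\begin{definition}[certificate]
A \emph{certificate} consists of words $w_i\in\Sigma^*\#_i$ ($1\le i\le k$) and a run $\rho$ on the set of all their factors, such that $\rho(\varepsilon)=q_0$ and $\rho(w_i)=q_f$ for all $i$.
\end{definition}

A factor receives one state, however often it occurs. Ordinary pumping therefore fails: deleting a piece of a word can create new repetitions, which force independent choices to agree.

\begin{theorem}\label{thm:bound}
There is a computable function $B$ such that every automaton with $n$ states and $k$ markers that has a certificate has one with $\sum_i|w_i|\le B(n,k)$.
\end{theorem}

For the proof, fix a certificate $(u_1,\dots,u_k,\rho)$, and let $F$ be the set of factors of the $u_i$. We freeze the choices of $\rho$ in stages. At each stage we consider all certificates that respect the frozen choices, and we charge only for their ends and for the positions at which an unfrozen choice begins. At the first stage the least cost measures the length of a shortest certificate, and at the last stage it is $k$. We show that one step cannot lower this cost too much, and that a well-quasi-order limits the number of different costs.

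\subsection{Stages}

A \emph{main} word is a prefix of some $u_i$. By induction on length, call $x\in F$ \emph{live} if it is main, or if $x=x'c$ with $x'$ live and no live proper suffix $s$ of $x$ has $\rho(s)=\rho(x)$. Prefixes of live words are live. The definition gives two further facts.
\begin{enumerate}
\item[(L1)] A word has at most $n$ suffixes that are live and not main, since their states differ.
\item[(L2)] If $x$ is live and $xc\in F$, then $xc$ has a live suffix $x\cdot c$ with $\rho(x\cdot c)=\rho(xc)$. We fix one, taking $x\cdot c=xc$ if $xc$ is live.
\end{enumerate}

\begin{definition}[stage]
A \emph{stage} is a set $T$ of marker-free live words that contains all live factors of its elements. With respect to $T$, a word is
\begin{itemize}
\item \emph{open} if it is live and not in $T$, but all its proper prefixes are in $T$;
\item \emph{forbidden} if it has the form $xc$ with $x\in T$ and $xc\notin F$;
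\item \emph{active} if it has an open prefix, which is then unique;
\item \emph{cutting} if it has an open suffix or ends in a marker.
\end{itemize}
The \emph{anchor} $a(x)$ is the longest suffix of $x$ in $T\cup\{\varepsilon\}$. We write $m_i$ for the open prefix of $u_i$.
\end{definition}

Anchors play the part of the states of a string-matching automaton \cite{AC}.

\begin{lemma}\label{lem:stage}
Every stage $T$ has the following properties.
\begin{enumerate}
\item[(S1)] An open word occurs in no word of $T$, and it occurs in an open word only at the end.
\item[(S2)] For $y\ne\varepsilon$, the words $xy$ and $a(x)y$ have the same suffixes in $T$, the same open suffixes and the same forbidden suffixes.
\item[(S3)] If $s$ is an active suffix of $x$, then $a(s)=a(x)$, and $s$ is cutting iff $x$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
(S1) holds because $T$ is closed under live factors. For (S2), let $sy$ with $s\neq\varepsilon$ be a suffix of $xy$ of one of the three kinds. Its proper prefix $s$ lies in $T$, so $s$ is a suffix of $a(x)$. For (S3), note that by (S1) the word $s$ is not a suffix of any word of $T$, and is a suffix of an open word only if it is open itself.
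\end{proof}

\begin{definition}[$T$-certificate]
A \emph{$T$-certificate} consists of words $w_i\in\Sigma^*\#_i$ and a run $\lambda$ on their active factors such that
\begin{itemize}
\item $w_i$ starts with $m_i$ and has no forbidden factor;
\item $\lambda$ agrees with $\rho$ on open factors, and $\lambda(w_i)=q_f$.
\end{itemize}
Its \emph{cuts} are the pairs $(i,x)$ where $x$ is a cutting prefix of $w_i$. Its \emph{nodes} are the factors that are both active and cutting. We let $\cost(T)$ be the least number of cuts of a $T$-certificate.
\end{definition}

The fixed certificate restricts to a $T$-certificate, so $\cost(T)$ is defined. For $T=\emptyset$ the only open word is $\varepsilon$. Hence the $\emptyset$-certificates are just the certificates, and they have $\sum_i(|w_i|+1)$ cuts.

By (S1), the first cut of $w_i$ is $(i,m_i)$, so the word of every cut is a node. By (S3), an occurrence of an active factor ends at a cut iff that factor is a node. A word has at most $n+k$ open suffixes, by (L1) and because the only open main words are the $m_i$. A node can be specified by its open prefix, a cut where this prefix ends, and a cut where the node ends. Therefore
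\begin{equation}\label{eq:nodes}
\text{a $T$-certificate with $N$ cuts has at most $(n+k)N^2$ nodes.}
\end{equation}

\begin{lemma}\label{lem:lift}
If $T\subseteq T'$ are stages, then the words of a $T'$-certificate are also the words of a $T$-certificate.
\end{lemma}

\begin{proof}
The conditions on the words are inherited. Let $\lambda'$ be the given run. For each $T$-active factor $x$ we define a suffix $\pi(x)$ of $x$ that is in $T'$ or is $T'$-active. If $x$ is $T$-open, put $\pi(x)=x$. Then put
\[
\pi(xc)=\begin{cases}\pi(x)\cdot c&\text{if }\pi(x)\in T',\\ \pi(x)c&\text{otherwise.}\end{cases}
\]
In the first case $\pi(x)c\in F$, since no factor is $T'$-forbidden. The proper prefixes of $\pi(x)\cdot c$ are live factors of $\pi(x)$, so $\pi(x)\cdot c$ is in $T'$ or is $T'$-open.

Put $\lambda(x)=\rho(\pi(x))$ if $\pi(x)\in T'$, and $\lambda(x)=\lambda'(\pi(x))$ otherwise. Since $\lambda'$ agrees with $\rho$ on $T'$-open words, (L2) shows that $\lambda$ is a run, and $\lambda$ agrees with $\rho$ on $T$-open words. Finally, $w_i$ starts with the $T'$-open prefix of $u_i$, all of whose prefixes are live. Hence $\pi(w_i)=w_i$ and $\lambda(w_i)=q_f$.
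\end{proof}

\subsection{Freezing}

An open word is \emph{pending} if it is marker-free and has no open proper suffix. By (S3), the anchor of a cutting word is $\varepsilon$ or the anchor of a pending word.

Let $g$ be pending for $T$. Let $Z$ be the set of live words $gv$ such that $gv'$ is not $T$-cutting for any non-empty prefix $v'$ of $v$. We say that $T'=T\cup Z$ is obtained by \emph{freezing} $g$. Note that $g\in Z$, and that $g$ is the only $T$-cutting word in $T'$.

\begin{lemma}\label{lem:freeze}
The set $T'$ is a stage, and the following hold.
\begin{enumerate}
\item Every $T$-open word other than $g$ is $T'$-open. Every $T'$-cutting word is $T$-cutting.
\item The $T'$-anchor of a $T$-cutting word $x$ is $g$ if $g$ is a suffix of $x$. Otherwise it is the $T$-anchor of $x$.
\item A $T'$-pending word either has $T'$-anchor $g$, or is $T$-pending and keeps its anchor.
\end{enumerate}
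\end{lemma}

\begin{proof}
Prefixes of a word $gv\in Z$ lie in $T'$. Suppose that a live factor starting later in $gv$ is not in $T$. Then an open word starts there. By the definition of $Z$ it ends within $g$, and by (S1) it is a proper suffix of $g$. This is impossible, as $g$ is pending. So $T'$ is a stage.

(1) The only $T$-open word in $Z$ is $g$. A newly open word has the form $zc$ with $z\in Z$ and $zc\notin Z$, so it is $T$-cutting.

(2) Words of $Z$ are $T$-active. If one of them is a suffix of $x$, it is $T$-cutting by (S3), so it is $g$. In that case the $T$-anchor of $x$ is a suffix of $g$, again by (S3).

(3) By (1), a $T'$-pending word $x$ has a $T$-pending suffix $s$. If $s=g$, apply (2). Otherwise $s$ is $T'$-open, so $x=s$. Then $g$ is not a suffix of $x$, and (2) applies again.
\end{proof}

Call a stage \emph{narrow} if its cutting words have at most $n+k+2$ different anchors.

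\begin{lemma}\label{lem:chain}
There is a sequence of narrow stages, each obtained from the previous one by freezing, that starts with $\emptyset$ and ends with a stage of cost $k$.
\end{lemma}

\begin{proof}
If some pending word is not main, freeze one whose anchor is longest among such words. Otherwise freeze any pending word. As $F$ is finite, we reach a stage without pending words. There every cutting word ends in a marker, so the cost is $k$.

Let $S$ be the set of anchors of the pending words that are not main. We claim that $S$ is always linearly ordered by the suffix relation, and that its elements, except possibly the shortest, are live and not main. Initially $S$ is empty. By Lemma~\ref{lem:freeze}(3), freezing $g$ adds at most $g$ to $S$. If $g$ is main, then $S$ was empty. If it is not, then all old elements of $S$ are suffixes of $a(g)$, and hence of $g$. This proves the claim.

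By (L1), $|S|\le n+1$. At most $k$ main words are pending, and the only other possible anchor is $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $T'$ is obtained from $T$ by freezing, then $\cost(T)\le f(\cost(T'))$, where
\[
f(N)=N+k+N^2(n+1)^{(n+k)N^2}.
\]
\end{lemma}

\begin{proof}
Among the $T'$-certificates with $N=\cost(T')$ cuts, take one of least total length, with run $\lambda$. Unqualified notions refer to $T'$. Call a prefix of some $w_i$ \emph{extra} if it is $T$-cutting but not $T'$-cutting. By Lemma~\ref{lem:lift}, it suffices to bound the number of extra prefixes. By Lemma~\ref{lem:freeze}, each of them has the frozen word $g$ as its anchor. Each $w_i$ has at most one extra prefix before its first cut, namely $g$.

A \emph{segment} is the piece between two consecutive cuts of a word. It is an \emph{$h$-segment} if the first of these cuts has anchor $h$. Consider an $h$-segment $y$ that starts at a cut $(i,x)$. The \emph{profile} of a non-empty proper prefix $p$ of $y$ consists of
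\begin{itemize}
\item the set of $h$-segments that start with $p$, and
\item the partial map $s\mapsto\lambda(sp)$ on the nodes with anchor $h$.
\end{itemize}
The first component can only shrink as $p$ grows. By \eqref{eq:nodes}, at most $N(n+1)^{(n+k)N^2}$ profiles occur along $y$. There are at most $N$ segments. So it is enough to show that two extra prefixes $xp,xp'$ with $|p|<|p'|<|y|$ cannot give the same profile.

Suppose they do. Every $h$-segment that starts with $p$ then has the form $p'v$. Here $v\ne\varepsilon$, because $hp'$ is not cutting by (S2). Replace each such segment by $pv$. The words $hp$ and $hp'$ both have anchor $g$. By (S2) and induction along the words, the new words have no forbidden factors, and their cuts are exactly the segment boundaries. Moreover, corresponding old and new cuts have the same anchors and the same open suffixes.

An active factor $z$ of the new words consists of an open word, then some whole segments, then possibly a proper prefix of a segment. By (S3), this decomposition and the anchors at its boundaries depend only on $z$. Form $\iota(z)$ by restoring $p'$ in place of $p$ in each piece that starts at anchor $h$ and has $p$ as a proper prefix. Then $\iota(z)$ is an active factor of the old words. The map $\iota$ fixes open words and sends each new word to the old one.

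We have $\iota(zc)=\iota(z)c$, except when $\iota(z)=sp$ and $\iota(zc)=sp'c$ for an old node $s$ with anchor $h$. In that case $\lambda(sp)=\lambda(sp')$. So $\lambda\circ\iota$ is a run. This gives a shorter $T'$-certificate with $N$ cuts, a contradiction.
\end{proof}

\subsection{Patterns}

We now compare certificates of different stages. For each narrow stage, number the anchors of its cutting words injectively by $1,\dots,n+k+2$.

Consider a $T$-certificate for a narrow stage $T$. Arrange its nodes into a tree with an additional root $*$, so that the ancestors of a node other than $*$ are the nodes that are its suffixes. Order siblings arbitrarily.

A \emph{link} is a cut $(i,x)$ with $x\ne w_i$, or one of the pairs $(i,*)$. It \emph{sits} at the vertex given by its second component. For a link $\ell=(i,x)$, let $y(\ell)$ be the segment that starts there, and put $\ell^+=x\,y(\ell)$. For $\ell=(i,*)$, put $y(\ell)=\ell^+=m_i$. For $q\in Q$, let $\nu_q(\ell)$ be the shortest node $s$ that is a suffix of $\ell^+$ and has $\lambda(s)=q$. If there is none, let $\nu_q(\ell)=*$.

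\begin{definition}[pattern]
The \emph{pattern} of the certificate is this tree with the following data. The root carries a special symbol, and a node $s$ carries $\lambda(s)$ and the number of $a(s)$. The label of a vertex also lists the indices $i$ of the links $\ell$ that sit there, and for each of them
\begin{itemize}
\item $\lambda(\ell^+)$, the number of $a(\ell^+)$, and whether $\ell^+=w_i$;
\item the set of $j$ such that $m_j$ is a suffix of $\ell^+$;
\item the set of $q$ such that $\nu_q(\ell)\ne *$.
\end{itemize}
Finally, there are $n+1$ equivalence relations on links: having the same $y(\ell)$ and, for each $q$, having the same $\nu_q(\ell)$.
\end{definition}

With $Q=\{1,\dots,n\}$, the labels come from a finite set that depends only on $n$ and $k$. We use the word pattern for any finite ordered tree with such labels and relations. A \emph{tree map} between patterns is an injection $e$ that preserves labels, the ancestor relation and the preorder of vertices. It acts on links by $e(i,s)=(i,e(s))$. It is an \emph{embedding} if, for each of the $n+1$ relations, it sends inequivalent links to inequivalent links.

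\begin{lemma}\label{lem:transfer}
Let $T,T'$ be narrow stages. If the pattern of a $T$-certificate $\mathcal C$ with $N$ cuts embeds into the pattern of a $T'$-certificate $\mathcal C'$, then $\cost(T')\le N$.
\end{lemma}

\begin{proof}
Let $e$ be the embedding and $\lambda,\lambda'$ the two runs. Let $m_i,m_i'$ be the open prefixes of $u_i$ for $T$ and $T'$. We assemble segments of $\mathcal C'$ in the order prescribed by $\mathcal C$.

\emph{The words.} Let $\ell_0=(i,*),\ell_1,\dots,\ell_p$ be the links of the word $w_i$ of $\mathcal C$, in order. Put
\[
[\ell_j]=y(e\ell_0)\,y(e\ell_1)\cdots y(e\ell_j),\qquad \hat w_i=[\ell_p].
\]
For the new words, all notions refer to $T'$. We claim that $[\ell_j]$ has no forbidden factor, that its cutting prefixes are $[\ell_0],\dots,[\ell_j]$, and that it has the same anchor and open suffixes as $(e\ell_j)^+$.

This is clear for $[\ell_0]=m_i'$. For $j>0$ we have $\ell_j=(i,x)$ with $x=\ell_{j-1}^+$. By the labels, the anchors of $(e\ell_{j-1})^+$ and of $e(x)$ both have the number of $a(x)$. So $[\ell_{j-1}]$ and $e(x)$ have the same anchor. The claim follows from (S2), applied to the non-empty prefixes of $y(e\ell_j)$.

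The labels also give $\hat w_i\in\Sigma^*\#_i$. Thus the new words are as required and have $N$ cuts. It remains to find a run.

\emph{An observation.} Let $U$ be a non-empty set of links of $\mathcal C$. Suppose that a node $s'$ of $\mathcal C'$ is a suffix of $(e\ell)^+$ for all $\ell\in U$, and let $q=\lambda'(s')$. Then all $\nu_q(e\ell)$ with $\ell\in U$ are the same suffix of $s'$. Since $e$ is an embedding, all $\nu_q(\ell)$ are equal too, and by the labels they differ from $*$. So some node of $\mathcal C$ with state $q$ is a suffix of $\ell^+$ for all $\ell\in U$.

\emph{The run.} By induction on length we define $\hat\lambda$ on the active factors of the new words. For each new node $z$ we also choose a node $\pi(z)$ of $\mathcal C$ such that $\hat\lambda(z)=\lambda(\pi(z))$ and
\begin{equation}\label{eq:inv}
\text{whenever $z$ is a suffix of $[\ell]$, the word $\pi(z)$ is a suffix of $\ell^+$.}
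\end{equation}

First let $z$ be open, and put $\hat\lambda(z)=\rho(z)$. The set $U$ of links $\ell$ such that $z$ is a suffix of $[\ell]$ is non-empty. By the claim, $z$ is a suffix of $(e\ell)^+$ for all $\ell\in U$, and $\lambda'(z)=\rho(z)$. If $z=m_j'$ for some $j$, put $\pi(z)=m_j$. The labels give both requirements. This choice does not depend on $j$: if $m_j'=m_{j'}'$, the label of the root shows that $m_j$ and $m_{j'}$ are suffixes of each other. If $z$ is none of the $m_j'$, take $\pi(z)$ from the observation.

Any other active factor can be written as $zv$, where $z$ is its longest proper prefix that is a node. In every occurrence of $zv$, the part $z$ ends at a cut, and $v$ is a prefix of the next segment $y(e\ell)$, where $\ell=(i,x)$ with $x\neq *$. By \eqref{eq:inv}, $\pi(z)$ is a suffix of $x$. So $e(\pi(z))$ is a suffix of $e(x)$, and $e(\pi(z))v$ is an active factor of $\mathcal C'$. Put
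\[
\hat\lambda(zv)=\lambda'\bigl(e(\pi(z))\,v\bigr).
\]
Since $\hat\lambda(z)=\lambda(\pi(z))=\lambda'(e(\pi(z)))$, this respects the transitions.

If $zv$ is a node, we must choose $\pi(zv)$. Let $U$ be the set of links $\ell$ such that $zv$ is a suffix of $[\ell]$. By the previous paragraph, every $\ell=(i,x)\in U$ has $y(e\ell)=v$, the word $\pi(z)$ is a suffix of $x$, and the node $e(\pi(z))v$ is a suffix of $(e\ell)^+$. There are two cases.
\begin{enumerate}
\item Some link $\ell'$ that sits at $\pi(z)$ has $y(e\ell')=v$. Put $\pi(zv)=(\ell')^+=\pi(z)\,y(\ell')$. By the labels, its state is $\lambda'((e\ell')^+)=\hat\lambda(zv)$. Links whose images have equal segments have equal segments themselves. So the choice does not depend on $\ell'$, and $y(\ell)=y(\ell')$ for all $\ell\in U$. This gives \eqref{eq:inv}.
\item Otherwise take $\pi(zv)$ from the observation, with $s'=e(\pi(z))v$.
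\end{enumerate}

Along $\hat w_i$ we have $\pi([\ell_0])=m_i$. The first case then gives $\pi([\ell_j])=\ell_j^+$ for all $j$, by induction. Hence $\hat\lambda(\hat w_i)=\lambda(w_i)=q_f$, and we have a $T'$-certificate.
\end{proof}

We next use Kruskal's theorem \cite{Kr}: in every infinite sequence of finite ordered trees labelled from a well-quasi-order, some tree maps injectively into a later one so that ancestors and preorder are preserved and labels do not decrease. To handle the equivalence relations, we encode them by polynomials. The argument with leading monomials is the one behind the equivariant Hilbert basis theorems of Cohen \cite{Co} and of Ghosh and Lasota \cite{GL}.

\begin{lemma}\label{lem:wqo}
For fixed $n$ and $k$, every infinite sequence $P_0,P_1,\dots$ of patterns has indices $a<b$ such that $P_a$ embeds into $P_b$.
\end{lemma}

\begin{proof}
Give each pattern an indeterminate $z_{\ell,j}$ for every link $\ell$ and every relation $j$. Order these by the preorder of vertices, then by the index of the link, then by $j$. Order monomials lexicographically. Tree maps rename indeterminates and preserve both orders.

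Choose a rational point $\alpha_a$ for the indeterminates of $P_a$, at which $z_{\ell,j}=z_{\ell',j}$ iff $\ell$ and $\ell'$ are $j$-equivalent. Let $\delta_a$ be the product of all $z_{\ell,j}-z_{\ell',j}$ such that $\ell,\ell'$ are not $j$-equivalent in $P_a$. A tree map $e\colon P_a\to P_b$ is an embedding iff $(e\delta_a)(\alpha_b)\ne0$.

Suppose that the lemma fails. Let $I_a$ be the set of rational polynomials $p$ in the indeterminates of $P_a$ such that
\begin{itemize}
\item $p(\alpha_a)\ne0$, and
\item $(ep)(\alpha_b)=0$ for all $b>a$ and all tree maps $e\colon P_a\to P_b$.
\end{itemize}
Then $\delta_a\in I_a$. Choose $p_a\in I_a$ with the least leading monomial. Add to the label of each vertex of $P_a$ the exponents that its indeterminates have in this monomial. Compare the old labels by equality and the exponents componentwise. By Dickson's lemma this is a well-quasi-order.

Kruskal's theorem gives $a<b$ and a tree map $e\colon P_a\to P_b$ such that the leading monomial of $ep_a$ divides that of $p_b$. Choose a term $\mu$ so that the leading terms cancel in $p=p_b-\mu\cdot ep_a$. Then $p(\alpha_b)=p_b(\alpha_b)\ne0$. Since tree maps compose, $p$ also meets the second condition for $I_b$. This contradicts the choice of $p_b$.
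\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Put $N_0=k$ and $N_{a+1}=f(N_a)$. Go through the sequence of Lemma~\ref{lem:chain} backwards. Select its last stage, and then each stage whose cost exceeds all costs seen so far. Let the selected costs be $k=c_0<c_1<\dots<c_r$. Then $\cost(\emptyset)\le c_r$. The stage seen just before the one selected for $c_{a+1}$ has cost at most $c_a$. Since $f$ is monotone, Lemma~\ref{lem:gap} gives $c_{a+1}\le f(c_a)$, and so $c_a\le N_a$.

Let $P_a$ be the pattern of a certificate with $c_a$ cuts for the $a$-th selected stage. By \eqref{eq:nodes}, $P_a$ has at most $1+(n+k)N_a^2$ vertices. By Lemma~\ref{lem:transfer}, no $P_a$ embeds into a later $P_b$.

Consider all finite sequences of patterns, up to isomorphism, with these two properties. They form a finitely branching tree, which has no infinite branch by Lemma~\ref{lem:wqo}. By K\H{o}nig's lemma it is finite. Its height $H$ can therefore be computed from $n$ and $k$ by exhaustive search. Now $r\le H$, so $\cost(\emptyset)\le N_H$. Put $B(n,k)=N_H$.
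\end{proof}

\section{Computing certificates}\label{sec:alg}

We return to a normalized goal. A \emph{full tree} is a finite, non-empty, prefix-closed subset of $\R^*$ in which each word has either all or none of its one-letter extensions. The word is called \emph{inner} or a \emph{leaf} accordingly.

\begin{definition}[frame]\label{def:frame}
A \emph{frame} is a set $W$ of types with an initial type $t_0\in W$ such that, for every $t\in W$:
\begin{enumerate}
\item $t_0^\bot\subseteq t$, and $t$ has an $r$-successor in $W$ for each $r\in\R$;
\item there is a run $\eta_t$ on a full tree $K_t$, with values in $W$ and $\eta_t(\varepsilon)=t$, such that every leaf $y$ has $\eta_t(y)=(t')^\bot$ for some $t'$ reachable from $t_0$ by a path in $W$ labelled $y$.
\end{enumerate}
\end{definition}

The automaton $\mathcal A(W,t_0)$ has alphabet $\Sigma=\R$, states $W\cup\{q_f,q_s\}$ and $q_0=t_0$. Besides the transitions between the types in $W$, it has
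\begin{align*}
t&\to_{\#_i}q_s&&\text{if }(X_i,\bot)\notin t,\\
t&\to_{\#_i}q_f&&\text{if }(Y_i,\kappa)\in t\text{ and }(X_i,\kappa)\notin t\text{ for some }\kappa.
\end{align*}
The second condition implies the first.

\medskip\noindent\textbf{Algorithm.} For each normalized goal obtained from $\Gamma$, and each of its frames $(W,t_0)$:
\begin{enumerate}
\item compute $B(|W|+2,k)$;
\item try all tuples of words up to this total length, and all labellings of their factors;
\item return \emph{success} if one of them is a certificate for $\mathcal A(W,t_0)$.
\end{enumerate}
If no choice succeeds, return \emph{failure}.

\section{Termination and complexity}\label{sec:term}

\begin{theorem}\label{thm:term}
All steps of the algorithm are effective, and it terminates.
\end{theorem}

\begin{proof}
All searches are finite, and $B$ is computable. It remains to test Definition~\ref{def:frame}(2). For $S\subseteq W$, let $S_r$ be the set of $r$-successors in $W$ of elements of $S$. Compute the least set $G\subseteq W\times2^W$ that contains $(t,S)$ whenever
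\begin{itemize}
\item $t=(t')^\bot$ for some $t'\in S$, or
\item for every $r$ there is a transition $t\to_r t''$ with $(t'',S_r)\in G$.
\end{itemize}
The required runs $\eta_t$ are exactly the derivations of $(t,\{t_0\})\in G$.
\end{proof}

The problem is ExpTime-hard, since unification already is (see \cite{MM}). Our bound $B$ comes from Kruskal's theorem, and we do not claim that it is elementary or even primitive recursive.

\section{Soundness}\label{sec:sound}

\begin{theorem}\label{thm:sound}
If $\mathcal A(W,t_0)$ has a certificate for some frame $(W,t_0)$, then the normalized goal has a solution.
\end{theorem}

\begin{proof}
We first build a run $\varphi$ on $\R^*$ that depends only on boundedly many last letters. We then make the run of the certificate merge into it.

\emph{Step 1.} Let $d$ be the greatest height of the trees $K_t$. Regard each path in $W$ from $t_0$ of length at most $d$ as a run on the prefixes of its label. Extend it within $W$ to all words of length at most $d+1$. At each word of length $d+1$ with value $t$, attach $\eta_t$. Fixing one such extension for every path, we obtain a finite set $E$ of runs on full trees. Put
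\[
\varphi(x)=\bigcup\{\eta(s)^\bot\mid \eta\in E,\ s\text{ is a suffix of $x$ and an inner word of }\eta\}.
\]
Then $t_0^\bot=\varphi(\varepsilon)\subseteq\varphi(x)=\varphi(x)^\bot$, and $\varphi(x)$ depends only on a suffix of $x$ of bounded length. By Definition~\ref{def:frame}(2) and the choice of $E$,
\begin{equation}\label{eq:leaf}
\eta_t(y)\subseteq\varphi(x)\quad\text{whenever a leaf $y$ of $K_t$ is a suffix of $x$.}
\end{equation}

To see that $\varphi$ is a run, let $\theta$ be the union of the types $\eta(sr)^\bot$ over the pairs $(\eta,s)$ that define $\varphi(x)$. Then $\varphi(x)\to_r\theta$. Each term of $\varphi(xr)$ is a term of $\theta$ or equals $t_0^\bot\subseteq\theta$. Conversely, $\eta(sr)^\bot$ is a term of $\varphi(xr)$ if $sr$ is inner, and it is contained in $\varphi(xr)$ by \eqref{eq:leaf} if $sr$ is a leaf. So $\theta=\varphi(xr)$.

\emph{Step 2.} For $t\in W$, put $\psi_t(y)=\varphi(y)\cup\eta_t(y)$ if $y\in K_t$, and $\psi_t(y)=\varphi(y)$ otherwise. By \eqref{eq:leaf}, $\psi_t$ agrees with $\varphi$ at the leaves of $K_t$. Hence it is a run on $\R^*$, and $\psi_t(\varepsilon)=t$.

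Let the certificate have words $v_i\#_i$, and let $\rho$ be its run restricted to the factors of the $v_i$. Extend $\rho$ within $W$ to all words of length at most $l=\max_i|v_i|$. Then put $\rho(xy)=\psi_{\rho(x)}(y)$ for $|x|=l$. This is a run on $\R^*$ whose values all contain $t_0^\bot$. For some $d'$, it satisfies $\rho(xy)=\varphi(y)$ for all $x,y$ with $|y|\ge d'$.

\emph{Step 3.} Put
\[
\tau(x)=\rho(x)\cup\bigcup\{\rho(s)^\bot\mid s\text{ is a suffix of }x\}.
\]
This is a run: transitions are closed under unions, and the additional term $\rho(\varepsilon)^\bot$ of $\tau(xr)$ is contained in $\rho(xr)$. We have $\tau(\varepsilon)=t_0$, and (N1) is immediate. If $|y|\ge d'$, all words ending in $y$ have the $\rho$-value $\varphi(y)=\varphi(y)^\bot$. This gives (N2). By Lemma~\ref{lem:norm}, $\tau=\tau_\gamma$ for a solution $\gamma$ of the equations.

Finally, $\rho(v_i)\to_{\#_i}q_f$, so for some $\kappa$ we have $(Y_i,\kappa)\in\rho(v_i)$ and $(X_i,\kappa)\notin\rho(v_i)$. For each suffix $s$ of $v_i$, the word $s\#_i$ is a factor of the certificate, so $(X_i,\bot)\notin\rho(s)$. Hence $\tau(v_i)$ contains $(Y_i,\kappa)$ but not $(X_i,\kappa)$, and $\gamma(X_i)\not\sqsubseteq\gamma(Y_i)$.
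\end{proof}

\section{Completeness}\label{sec:compl}

\begin{theorem}\label{thm:compl}
If a normalized goal has a solution, then the algorithm returns success.
\end{theorem}

\begin{proof}
Let $\gamma$ be a solution and $\tau=\tau_\gamma$. Let $W$ be the range of $\tau$, and $t_0=\tau(\varepsilon)$. The first condition on frames holds by (N1) and because $\tau$ is a run. For $t=\tau(x)$, put $\eta_t(y)=\tau(xy)$ for $|y|\le d$, with $d$ from (N2). At a leaf $y$ this equals $\tau(y)^\bot$, and $\tau(y)$ is reachable from $t_0$ by $y$. So $(W,t_0)$ is a frame.

Choose a witness $\pt{v_i}{\kappa_i}$ for $\gamma(X_i)\not\sqsubseteq\gamma(Y_i)$. By (N1), $(X_i,\bot)\notin\tau(s)$ for every suffix $s$ of $v_i$. Label the factors of the $v_i$ by $\tau$, the words $v_i\#_i$ by $q_f$, and their other non-empty suffixes by $q_s$. This is a certificate for $\mathcal A(W,t_0)$. By Theorem~\ref{thm:bound}, there is one within the length that the algorithm searches.
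\end{proof}

Theorems~\ref{thm:term}, \ref{thm:sound} and~\ref{thm:compl} prove Theorem~\ref{thm:main}.

\section{Two consequences}\label{sec:cons}

A \emph{rule} has finitely many subsumptions as premises and as conclusions. It is \emph{admissible} if every substitution that makes all premises true makes some conclusion true. Here substitutions use the given finite set of roles, but they may use arbitrary concept names.

\begin{corollary}
Admissibility of rules in \flbot{} is decidable.
\end{corollary}

\begin{proof}
Suppose that a substitution refutes a rule with $k$ conclusions. Regard the names in its range as constants, and choose a witness against each conclusion. Replace by $\top$ all names outside $\Con$ that occur in no witness. The premises remain true, and by Lemma~\ref{lem:sub} the witnesses remain witnesses. So it suffices to apply Theorem~\ref{thm:main} with $k$ fresh constants.
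\end{proof}

For the second consequence, consider trees built from $\bot$, $\top$ and one constructor $c$ of arity $m\ge1$. Each argument of $c$ is declared covariant or contravariant. A path is \emph{negative} if it passes an odd number of contravariant arguments. In the \emph{non-structural subtype order}, $s\le t$ holds if, at each path common to $s$ and $t$, their labels compare accordingly in $\bot<c<\top$. The comparison is reversed at negative paths.

\begin{corollary}
The existential theory of non-structural subtyping with one constructor is decidable over finite trees, over regular trees and over arbitrary trees.
\end{corollary}

\begin{proof}
It suffices to treat conjunctions of constraints $x=\bot$, $x=\top$, $x=c(y_1,\dots,y_m)$, $x\le y$, and $k\ge1$ constraints $x_i\not\le x_i'$. We pass to trees of uniform shape, in the spirit of \cite{NPS}. A \emph{presolution} gives each variable a labelling of all of $\{1,\dots,m\}^*$ such that
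\begin{itemize}
\item the root labels agree with the equations;
\item $x(jp)=y_j(p)$ for all $j,p$ and each equation $x=c(y_1,\dots,y_m)$;
\item each positive inequality holds at every path.
\end{itemize}
Pruning each labelling below the first labels other than $c$ gives a solution of the positive constraints. Every such solution arises in this way: continue each leaf downwards with its own label, exchanging $\bot$ and $\top$ at each contravariant step. After pruning, $x_i\not\le x_i'$ holds iff the comparison fails at a path whose proper prefixes all carry $c$ in both labellings.

When paths are reversed, presolutions become the runs on $\{1,\dots,m\}^*$, from suitable initial states, of a finite automaton. A state records the sign of the path and one label per variable. Keep only the states from which a total run exists. For finite trees, require a total run in which $c$ occurs finitely often. Both sets are computable by fixed-point iteration. Every run within the kept states on a finite prefix-closed set extends to a total run of the required kind. For regular trees, extend it by fixing one successor for each state and letter; reversal and pruning preserve regularity.

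Let $\#_i$ lead to $q_f$ from the states where the comparison of $x_i$ with $x_i'$ fails. Let it lead to a second new state from those where both labels are $c$. A solution then yields a certificate for one of the initial states. Conversely, given a certificate with words $v_i\#_i$, extend its run to a presolution. The shortest suffix of $v_i$ at which the comparison fails shows that $x_i\not\le x_i'$ after pruning. Now apply Theorem~\ref{thm:bound}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the existential theory of \flbot-concepts under subsumption is decidable over any finite signature. In particular, one can search for unifiers that keep chosen concepts consistent or incomparable, and one can decide whether a subsumption holds under all unifiers of a problem. This extends the decidability results for unification in \flbot{} \cite{MM} and for disunification in \flo{} \cite{BO}.

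The exact complexity remains open. An elementary bound in Theorem~\ref{thm:bound} would make the whole algorithm elementary, and it would be the first step towards a usable procedure.

\end{document}
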